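# When Can Calibration Be Measured?

Claude

*Autonomous unpublished manuscript*

## Abstract

Certifying the $L_1$ calibration error of a classifier requires an assumption on its calibration function or a perturbation of its scores. We determine exactly which assumptions and which perturbations work. An assumption that allows perfect calibration works if and only if its *crossing dimension* is finite at every scale. This dimension counts the scores at which the calibration function can be placed freely above or below the diagonal. It gives the exact limiting accuracy of the best certificate, and it gives the minimax rate of every convex assumption up to logarithms and a parametric term. A perturbation works if and only if, away from 0 and 1, its output distributions are nearly dominated by one finite measure. Neither condition involves smoothness. We also characterize the assumptions that work for any number of classes and any Lipschitz measure of calibration error.

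## 1 Introduction

Before acting on a classifier's probabilities, one would like a *certificate*: a number, computed from held-out data, that exceeds the calibration error with high probability and is not much larger than it. No useful certificate exists for all classifiers, even if the calibration function is known to be continuous (Lee et al., 2023).

Ciosek et al. (2025) offer two ways forward. One can assume that the calibration function has bounded variation, which gives them the rate $n^{-1/4}$. Alternatively, one can add hyperbolic secant noise to the scores, which makes the calibration function smooth and gives the rate $n^{-1/3}$. Both methods learn the calibration function, as do earlier methods based on Lipschitz or Hölder continuity.

All of these conditions are only sufficient. They do not say what a certificate really needs, or how much data a different assumption would cost. We answer these questions for arbitrary assumptions and arbitrary perturbations.

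**Contributions.**

1. **A characterization of all assumptions (Theorem 1).** The calibration error can be certified exactly when the crossing dimension is finite at every scale. If an assumption lets us certify perfectly calibrated classifiers, however slowly, then it lets us estimate the error of every classifier it covers. The calibration function does not have to be learnable.
2. **A characterization of all perturbations (Theorem 2).** A perturbation makes every classifier certifiable exactly when it satisfies a domination condition. Any noise with bounded density gives the rate $n^{-1/2}$.
3. **Any error and any number of classes (Theorem 3).** For $k$ classes, a related dimension gives the exact limiting accuracy and determines the sample complexity up to a polynomial. Under convex assumptions, strictly convex errors such as the squared error can be certified only when the calibration function is learnable.

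All bounds are distribution-free and hold for finite samples.

## 2 Preliminaries

**Calibration Function.** A score $S\in[0,1]$ has an arbitrary distribution $P$. Its label $Y\in\{0,1\}$ has conditional mean $\eta(S)$. We write $\xi(s)=\eta(s)-s$ and
$$\mathrm{CE}=\mathbb E|\xi(S)|.$$
Perfect calibration corresponds to $\eta=\mathrm{id}$. We observe $n\ge2$ independent pairs $(S_i,Y_i)$, and abbreviate $\eta_i=\eta(S_i)$ and $\xi_i=\xi(S_i)$.

**Assumptions.** An *assumption* is a nonempty set $\mathcal F$ of Borel calibration functions. To exclude measurability pathologies, we require the sets $\{(s_i,\eta(s_i))_{i\le n}:\eta\in\mathcal F,\ s_1,\dots,s_n\text{ scores}\}$ to be analytic (for example, Borel). The finite objects constructed below are then universally measurable functions of the data.

**Main Objective.** A *certificate* is a possibly randomized statistic $U$ with $\Pr(U\ge\mathrm{CE})\ge0.9$ for all $P$ and all $\eta\in\mathcal F$. It has *gap* $g$ if also $\Pr(U\le\mathrm{CE}+g)\ge0.9$ for all such $P$ and $\eta$. Let $\mathrm{gap}_n$ be the infimum of achievable gaps. We call the error *certifiable* if $\mathrm{gap}_n\to0$.

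We define $\mathrm{gap}^0_n$ in the same way, but require the second inequality only for $\eta=\mathrm{id}$. It is the best bound one can promise for a perfect classifier. If $\mathrm{id}\in\mathcal F$, then $\mathrm{gap}^0_n\le\mathrm{gap}_n$.

**Other Errors and More Classes.** Section 6, and Lemmas 4 and 5, use a wider setting. Scores and values of $\eta$ lie in the simplex $\Delta$ on $k$ classes, labels are one-hot vectors, and $|p-q|$ means $\frac12\|p-q\|_1$. The error is $\mathbb E\,\varphi(S,\eta(S))$, where $\varphi:\Delta^2\to[0,1]$ is Borel and 1-Lipschitz in its second argument. The binary $L_1$ error is the case $k=2$ and $\varphi(s,p)=|p-s|$.

Throughout, $C$ and $c$ denote positive absolute constants.

## 3 Structure of Results

**Crossing Dimension.** Write $\mathrm{hm}(u,v)=2uv/(u+v)$ for the harmonic mean. Scores $s_1,\dots,s_d$ are *$\varepsilon$-crossed* by $\mathcal F$ if there are $u_i,v_i>0$ with $\mathrm{hm}(u_i,v_i)>\varepsilon$ such that, for every $I\subseteq\{1,\dots,d\}$, some $\eta\in\mathcal F$ satisfies
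$$\xi(s_i)\ge u_i\ \text{ for } i\in I,\qquad \xi(s_i)\le-v_i\ \text{ for } i\notin I.$$
Taking suprema over $\varepsilon$-crossed sets, we define the *crossing dimension* and its variance-weighted version:
$$D_\varepsilon=\sup d,\qquad \Lambda_\varepsilon=\sup\sum_{i\le d}s_i(1-s_i).$$
Both are nonincreasing in $\varepsilon$. The harmonic mean is increasing in each argument and is less than $2\min(u,v)$. Since $u_i\le1-s_i$ and $v_i\le s_i$, every crossed set satisfies
$$\min(u_i,v_i)>\varepsilon/2,\qquad s_i(1-s_i)>\varepsilon/2.\tag{1}$$

**Theorem 1 (Characterization of Assumptions).** *Let $\mathcal F$ be any assumption containing $\mathrm{id}$, and let $\varepsilon>0$.*

*(a) We have $\mathrm{gap}_n\le\varepsilon+C\log n\,\sqrt{(D_\varepsilon+1)/n}$.*

*(b) If $D_\varepsilon\ge Cn^2\log^2n$, then $\mathrm{gap}^0_n\ge\varepsilon-1/n$. Together with (a), this gives*
$$\boxed{\ \lim_{n\to\infty}\mathrm{gap}_n=\lim_{n\to\infty}\mathrm{gap}^0_n=\inf\{\varepsilon>0:D_\varepsilon<\infty\}.\ }$$

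*(c) If $\mathcal F$ is convex and $\varepsilon_n=\inf\{\varepsilon>0:\Lambda_\varepsilon\le n\varepsilon^2\}$, then*
$$\frac{c\,\varepsilon_n}{\log n}\le\mathrm{gap}_n\le C\big(\varepsilon_n+n^{-1/2}\big)\log^2n.$$

**Main Proof Technique.** The calibration error is the supremum of $\mathbb E[w(S)(Y-S)]$ over functions $w$ with $|w|\le1$, which we call *witnesses*. From the observed scores alone, we build a short list of witnesses that contains a good one for every $\eta\in\mathcal F$. The list comes from the next lemma. Read in the opposite direction, the same lemma produces the hard instances for our lower bounds.

Let $Q$ be an alphabet of size $b$, and let $G\subseteq Q^n$ be nonempty. At each coordinate, declare some subsets of $Q$ to be *forbidden*, each with between 2 and $r$ elements. A *box* of $G$ consists of a set $I$ of coordinates and a forbidden set $E_i$ for each $i\in I$, such that the projection of $G$ onto $I$ contains $\prod_{i\in I}E_i$. A *container* is a product $R_1\times\dots\times R_n$ in which no $R_i$ contains a set forbidden at $i$.

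**Lemma 1 (Containers).** *If every box of $G$ has at most $m$ coordinates, then $G$ is covered by at most $\exp\big(r^2m\ln^2(nb+1)\big)$ containers.*

The proof, in Appendix A, extends a disambiguation argument of Alon et al. (2021).

**Lower Bounds.** All our lower bounds use the following standard comparison.

**Lemma 2 (Two Priors).** *Suppose two priors on admissible pairs $(P,\eta)$ give sample distributions at total variation distance at most $1/2$. Suppose the error is at least $x+g$ with probability at least $0.9$ under the first, and at most $x$ with probability at least $0.9$ under the second. Then $\mathrm{gap}_n\ge g$. If the second prior uses only $\eta=\mathrm{id}$, then $\mathrm{gap}_n^0\ge g$.*

*Proof.* For a certificate with a smaller gap, the event $U\ge x+g$ has probability at least $0.8$ under the first prior and at most $0.2$ under the second. This contradicts the bound on total variation. ∎

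## 4 Measuring Calibration Under an Arbitrary Assumption

**Constructing Witnesses.** We first apply Lemma 1 to rounded values of $\xi$.

**Lemma 3 (Witnesses).** *Consider a list of at most $n$ scores $z_i$ whose $\varepsilon$-crossed subsets have size at most $d$. There is a set $W$ of vectors with entries in $[-1,1]$ and $\ln|W|\le Cd\log^2n$ such that, for every $\eta\in\mathcal F$, some $w\in W$ satisfies*
$$|\xi(z_i)|-w_i\,\xi(z_i)\le\varepsilon+2/n\quad\text{for all }i.\tag{2}$$

*Proof.* Round each $\xi(z_i)$ towards zero to a multiple of $1/n$. Let $G$ be the set of vectors obtained as $\eta$ ranges over $\mathcal F$. Forbid the pairs $\{u,-v\}$ with $u,v>0$ and $\mathrm{hm}(u,v)>\varepsilon$. The scores of any box are $\varepsilon$-crossed, so Lemma 1 gives a cover by at most $\exp(Cd\log^2n)$ containers.

Each container yields one witness. At coordinate $i$, let $[-v,u]$ be the smallest interval containing $R_i\cup\{0\}$. Set $w_i=(u-v)/(u+v)$, or $w_i=0$ if $u=v=0$. The convex function $t\mapsto|t|-w_it$ equals $\mathrm{hm}(u,v)$ at both endpoints, where this value is read as zero if $uv=0$. Since $R_i$ contains no forbidden pair, the function is at most $\varepsilon$ on $R_i$. Undoing the rounding costs at most $2/n$. ∎

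**Bounding the Calibration Error.** Apply Lemma 3 to the observed scores and set
$$U=\max_{w\in W}\frac1n\sum_{i=1}^nw_i(Y_i-S_i)+\varepsilon+\frac2n+\sqrt{\frac{\ln10}{n}}.\tag{3}$$
Because $W$ does not depend on the labels, no split into training and validation data is needed.

*Proof of Theorem 1(a).* Choose $w\in W$ satisfying (2) for the true $\eta$, as a function of the scores. Put
$$Z=\frac1n\sum_i\big(|\xi_i|+w_i(Y_i-\eta_i)\big).$$
By (2), $U\ge Z+\sqrt{\ln10/n}$. Apply Hoeffding's lemma to the labels given the scores, and then to the scores. This gives $\mathbb E\,e^{\lambda n(\mathrm{CE}-Z)}\le e^{\lambda^2n/4}$, so $\Pr(Z\le\mathrm{CE}-t)\le e^{-nt^2}$. Hence $U$ is a certificate.

To bound its gap, note that every $w\in W$ satisfies
$$\sum_iw_i(Y_i-S_i)\le\sum_i|\xi_i|+\sum_iw_i(Y_i-\eta_i).$$
Use Hoeffding's inequality on both sums, with a union bound over $W$ given the scores. With probability at least $0.9$, the maximum in (3) is at most
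$$\mathrm{CE}+\sqrt{\frac{\ln20}{2n}}+\sqrt{\frac{\ln(20|W|)}{2n}}.$$
The claim follows from $\ln|W|\le CD_\varepsilon\log^2n$. ∎

**Why the Condition Is Necessary.** The functions that cross a set of scores need not resemble a calibrated classifier. The sizes of their deviations may depend on the whole sign pattern, and a test could exploit this dependence. We remove it by passing to a subset of the scores.

Say that $\mathcal F$ *realizes* sets $E_i\subseteq\Delta$ at scores $s_i$ *within $\rho$* if, for every choice of $p_i\in E_i$, some $\eta\in\mathcal F$ has $|\eta(s_i)-p_i|\le\rho$ for all $i$.

**Lemma 4 (Refinement).** *Let $B_i^0,B_i^1\subseteq\Delta$ for $i\le d$. Suppose that for each $\sigma\in\{0,1\}^d$ some $\eta_\sigma\in\mathcal F$ has $\eta_\sigma(s_i)\in B_i^{\sigma_i}$ for all $i$. Partition $\Delta$ into $b$ cells of diameter at most $\rho$. Then, on some set of at least $d/(6\ln^2(2bd+1))$ indices, $\mathcal F$ realizes within $\rho$ pairs $\{p_i^0,p_i^1\}$ with $p_i^0\in B_i^0$ and $p_i^1\in B_i^1$.*

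*Proof.* Encode $\sigma$ by the word whose $i$-th symbol is $(\sigma_i,\text{ cell of }\eta_\sigma(s_i))$. Forbid all pairs of symbols with different first components. A container then holds at most one of the $2^d$ words. By Lemma 1, there is a box with $m$ coordinates, where $4m\ln^2(2bd+1)\ge d\ln2$. For each symbol in that box, pick a value $\eta_\sigma(s_i)$ that produces it. These values form the required pairs. ∎

An *$(\varepsilon,\rho)$-ambiguity of size $d$* consists of distinct scores $s_1,\dots,s_d$ and finitely supported distributions $\mu_i,\nu_i$ on $\Delta$ such that:

- the means of $\mu_i$ and $\nu_i$ are within $\rho$ of each other, for every $i$;
- $\int\varphi(s_i,\cdot)\,d\mu_i-\int\varphi(s_i,\cdot)\,d\nu_i\ge\varepsilon$, for every $i$;
- $\mathcal F$ realizes the supports of the $\mu_i$ within $\rho$, and also realizes those of the $\nu_i$ within $\rho$.

**Lemma 5 (Birthday Bound).** *If there is an $(\varepsilon,\rho)$-ambiguity of size $d\ge20n^2$ with $\rho\le1/(20n)$, then $\mathrm{gap}_n\ge\varepsilon-1/n$. If $\mathrm{id}\in\mathcal F$ and each $\nu_i$ is the point mass at $s_i$, the same bound holds for $\mathrm{gap}^0_n$.*

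*Proof.* Let $P$ be uniform on the $d$ scores. The first prior draws $p_i\sim\mu_i$ independently and takes an $\eta\in\mathcal F$ that realizes them. The second does the same with the $\nu_i$, and takes $\eta=\mathrm{id}$ in the special case.

Some score repeats in the sample with probability at most $n^2/(2d)\le1/40$. Given distinct scores, the labels under either prior are within $n\rho$ in total variation of independent labels drawn from the corresponding means. The two sample distributions are therefore within $1/40+3n\rho<1/2$ of each other.

Under either prior, the error is within $\rho$ of $d^{-1}\sum_i\varphi(s_i,p_i)$. This average has variance at most $1/(4d)$, so it is within $0.36/n$ of its mean with probability at least $0.9$. The two means differ by at least $\varepsilon$. Apply Lemma 2. ∎

*Proof of Theorem 1(b).* Take an $\varepsilon$-crossed set of size $\lceil Cn^2\log^2n\rceil$, and apply Lemma 4 with $\rho=1/(20n)$ and $b=20n$. If $C$ is large enough, we obtain at least $20n^2$ scores at which $\mathcal F$ realizes pairs $\{s_i-v_i',\,s_i+u_i'\}$ within $\rho$, where $u_i'\ge u_i$ and $v_i'\ge v_i$.

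Let $\mu_i$ be the distribution on this pair with mean $s_i$, and let $\nu_i$ be the point mass at $s_i$. Then $\int|p-s_i|\,d\mu_i(p)=\mathrm{hm}(u_i',v_i')>\varepsilon$, so Lemma 5 applies. ∎

Part (c) is proved in Appendix B. Appendix C shows that a fixed, uniformly estimable class of witnesses cannot replace the data-dependent set $W$.

## 5 Measuring Calibration Under an Arbitrary Perturbation

**Perturbations.** We now allow every Borel $\eta$ and modify the classifier. A *perturbation* is a known Markov kernel $K$ on $[0,1]$. The deployed score $T$ is drawn from $K(\cdot\mid S)$, independently of $Y$ given $S$. The quantity to certify is $\mathbb E\big|\mathbb E[Y\mid T]-T\big|$, and the data are the pairs $(S_i,Y_i)$.

For $\theta\ge0$, call $K$ *$\theta$-dominated* by a measure $\lambda$ if
$$K(B\mid s)\le\lambda(B)+\theta\quad\text{for all }s\text{ and all Borel }B\subseteq[\theta,1-\theta].$$

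**Theorem 2 (Characterization of Perturbations).**

*(a) If $K$ is $\theta$-dominated by a measure of total mass $M$, then $\mathrm{gap}_n\le4\theta+(\sqrt M+5)/\sqrt n$.*

*(b) If $\theta>0$ and $K$ is not $\theta$-dominated by any finite measure, then $\mathrm{gap}_n\ge\theta^2$ for every $n$.*

*Hence the perturbed error is certifiable if and only if, for every $\theta>0$, $K$ is $\theta$-dominated by a finite measure.*

*Proof of (a).* We may assume $\theta<1/2$. The perturbed error is the total variation norm $\|\nu\|$ of the signed measure $\nu(dt)=\mathbb E[(Y-t)K(dt\mid S)]$. Define
$$\hat\nu(dt)=\frac1n\sum_i(Y_i-t)K(dt\mid S_i),\qquad U=\|\hat\nu\|+\sqrt{\frac{2\ln10}{n}}.$$
We have $\mathbb E\|\hat\nu\|\ge\|\nu\|$, and changing one observation changes $\|\hat\nu\|$ by at most $2/n$. By McDiarmid's inequality, $U$ is a certificate with gap at most $\mathbb E\|\hat\nu\|-\|\nu\|+5/\sqrt n$. It remains to bound the bias.

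On $[0,\theta)$, the negative part of $\hat\nu$ is at most $\frac\theta n\sum_iK(\cdot\mid S_i)$. Therefore
$$\mathbb E|\hat\nu|([0,\theta))\le\nu([0,\theta))+2\theta\Pr(T<\theta).$$
The symmetric bound holds on $(1-\theta,1]$, so the two ends contribute bias at most $2\theta$.

On $[\theta,1-\theta]$, split $K(\cdot\mid s)$ into its minimum with $\lambda$ and a remainder of mass at most $\theta$. The remainder contributes at most $2\theta$ to the expected norm of $\hat\nu-\nu$ on this interval. The minimum has a jointly measurable density $f(s,t)\le1$ with respect to $\lambda$. By Cauchy–Schwarz, it contributes at most
$$\int\sqrt{\frac{\mathbb Ef(S,t)^2}{n}}\,\lambda(dt)\le\sqrt{\frac Mn\int\mathbb Ef(S,t)\,\lambda(dt)}\le\sqrt{\frac Mn}.\qquad∎$$

*Proof of (b).* Fix a large integer $m$, and write $K_j=K(\cdot\mid s_j)$. Because domination fails, we can choose in turn scores $s_j$ and sets $B_j\subseteq[\theta,1-\theta]$, for $j\le m^2$, with
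$$K_j(B_j)>m^3\sum_{i<j}K_i(B_j)+\theta.$$
These scores are distinct, and $K_i(B_j)\le m^{-3}$ for $i<j$. So the disjoint sets $E_j=B_j\setminus\bigcup_{l>j}B_l$ satisfy $K_j(E_j)\ge\theta-1/m$.

Disjointness also gives $\sum_{i\ne j}K_i(E_j)\le m^2$. A uniformly random set of $m$ indices contains any given pair with probability at most $m^{-2}$. Hence some set $I$ of $m$ indices has $\sum_{i\ne j\in I}K_i(E_j)\le1$. Let $P$ be uniform on the corresponding scores.

We compare $\eta\equiv1/2$ with a random $\eta$ whose values $z_j=\eta(s_j)$ are independent fair bits. Call the resulting measures $\nu_{1/2}$ and $\nu_z$, so that $\mathbb E\nu_z=\nu_{1/2}$. Outside $\bigcup_{j\in I}E_j$, Jensen's inequality gives $\mathbb E|\nu_z|\ge|\nu_{1/2}|$. For $t\in E_j$,
$$\mathbb E|z_j-t|-|\tfrac12-t|=\min(t,1-t)\ge\theta.$$
On each $E_j$, separate the term $K_j$ from the others by the triangle inequality. Summing over $j\in I$ gives
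$$\mathbb E\|\nu_z\|-\|\nu_{1/2}\|\ge\theta(\theta-1/m)-2/m.$$

One bit changes $\|\nu_z\|$ by at most $1/m$, so $\|\nu_z\|$ is within $C/\sqrt m$ of its mean with probability at least $0.9$. The two sample distributions agree unless a score repeats, which has probability at most $n^2/(2m)$. Apply Lemma 2 and let $m\to\infty$. ∎

**Kernel Choice.** A kernel with density at most $M$ is $0$-dominated by $M$ times Lebesgue measure. Uniform, truncated Gaussian and hyperbolic secant noise therefore all give the rate $n^{-1/2}$. A deterministic modification qualifies exactly when it takes finitely many values in every interval $[\theta,1-\theta]$ with $\theta>0$. In this sense, bucketing is the only deterministic option.

## 6 Measuring Other Errors With Any Number of Classes

We return to unperturbed classifiers, in the wider setting of Section 2. The *ambiguity dimension* $A_\varepsilon$ is the supremum of the sizes $d$ for which an $(\varepsilon,1/d)$-ambiguity exists. The next theorem shows that the construction in Lemma 5 is the only obstacle to certification.

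**Theorem 3 (General Characterization).** *Consider any number of classes $k$, any error $\varphi$, any assumption $\mathcal F$ and any $\varepsilon\in(0,1]$. Then*
$$\mathrm{gap}_n\le\varepsilon+Ck^2(A_\varepsilon+1/\varepsilon)^{3/2}\,\frac{\log n}{\sqrt n}.$$
*If $A_\varepsilon\ge20n^2$, then $\mathrm{gap}_n\ge\varepsilon-1/n$. Hence $\lim_n\mathrm{gap}_n=\inf\{\varepsilon>0:A_\varepsilon<\infty\}$.*

In particular, a family of multiclass assumptions has sample complexity polynomial in $k$ and $1/\varepsilon$ exactly when its ambiguity dimension is polynomially bounded.

*Proof.* The lower bound is Lemma 5. For the upper bound, let $d=A_\varepsilon+\lfloor1/\varepsilon\rfloor+1$. We may assume $d\le n$, since otherwise $U=1$ suffices.

*Containers for pairs.* Round $\Delta$ to the grid with denominator $kn$. This grid has at most $(e(n+1))^k$ points, and rounding moves a point by at most $1/n$. Let $G_0$ be the set of rounded vectors $(\eta(S_i))_{i\le n}$ for $\eta\in\mathcal F$. View $G_0\times G_0$ as a set of words whose symbols are pairs $(p,q)$ of grid points.

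Call a distribution on pairs *bad at $i$* if
$$|\mathbb Ep-\mathbb Eq|\le1/d\quad\text{and}\quad\mathbb E[\varphi(S_i,p)-\varphi(S_i,q)]\ge\varepsilon.$$
No point mass is bad, because $1/d<\varepsilon$. Both conditions depend only on the mean of a vector in a $k$-dimensional space. By Carathéodory's theorem, the support of any bad distribution contains that of a bad distribution on at most $k+1$ pairs. Forbid these smaller supports.

The scores of a box are distinct, since coordinates with equal scores always carry equal symbols. A box with $d$ coordinates would therefore give an $(\varepsilon,1/d)$-ambiguity, by taking $\mu_i$ and $\nu_i$ to be the marginals of the bad distributions. This is impossible because $d>A_\varepsilon$. Lemma 1 now gives a cover by at most $\exp(Ck^4d\log^2n)$ containers.

*Witnesses.* No distribution on a side $R_i$ of a container is bad. Since $\varphi$ takes values in $[0,1]$, every such distribution satisfies
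$$\mathbb E[\varphi(S_i,p)-\varphi(S_i,q)]-d\,|\mathbb Ep-\mathbb Eq|\le\varepsilon.$$
The subtracted term equals $\max_{w\in[0,d]^k}\langle w,\mathbb Ep-\mathbb Eq\rangle$. By the minimax theorem, some $w_i\in[0,d]^k$ satisfies
$$\varphi(S_i,p)-\varphi(S_i,q)\le\varepsilon+\langle w_i,p-q\rangle\quad\text{for all }(p,q)\in R_i.\tag{4}$$
Let $W$ contain one such vector $(w_i)_{i\le n}$ for each container.

*The certificate.* Set
$$\tau=\frac dn+d\sqrt{\frac{\ln(40|W|)}{2n}},\qquad \tau'=\frac1n+\sqrt{\frac{\ln40}{2n}},\qquad \Phi(g)=\frac1n\sum_i\varphi(S_i,g_i).$$
Call $g\in G_0$ *plausible* if $\big|\frac1n\sum_i\langle w_i,g_i-Y_i\rangle\big|\le\tau$ for all $w\in W$. Let $U$ be $\tau'$ plus the largest $\Phi(g)$ over plausible $g$, and let $U=1$ if there is none.

Let $g^*$ be the rounded true vector. By Hoeffding's inequality, with probability at least $0.9$, $g^*$ is plausible and $\Phi(g^*)$ is within $\tau'$ of the error. On this event, $U$ is at least the error. Moreover, for any plausible $g$, averaging (4) for a container of $(g,g^*)$ gives $\Phi(g)\le\Phi(g^*)+\varepsilon+2\tau$. So the gap is at most $\varepsilon+2\tau+2\tau'$. ∎

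**Why $L_1$ Is Special.** Say that $\mathcal F$ *$\gamma$-shatters* $s_1,\dots,s_d$ in class $j$ at levels $r_1,\dots,r_d$ if the $j$-th coordinates of the values $\eta(s_i)$ can be made at least $r_i+\gamma$ or at most $r_i-\gamma$ in every pattern. The calibration function can be learned in $L_1(P)$, uniformly over $P$ and $\mathcal F$, exactly when shattered sets have bounded size for each $\gamma>0$ and $j$ (Alon et al., 1997).

**Corollary 1.** *Let $\mathcal F$ be convex.*

*(a) The error $\mathbb E|\eta(S)-S|$ is certifiable if and only if, for each $\gamma>0$ and $j$, the sets $\gamma$-shattered at the diagonal levels $r_i=(s_i)_j$ have bounded size.*

*(b) If $\varphi$ is continuous, and strictly convex in its second argument, then its error is certifiable if and only if the calibration function is learnable.*

*Proof.* For sufficiency in (a), apply the proof of Theorem 1(a) to each class, at confidence $1-0.1/k$. That proof uses neither the dimension of the score nor $\mathrm{id}\in\mathcal F$. For sufficiency in (b), learn $\eta$ on half of the data and average $\varphi$ on the other half.

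Conversely, suppose arbitrarily large sets are $\gamma$-shattered in class $j$. For every $d$, Lemma 4 gives $d$ pairs realized within $1/d$, whose $j$-th coordinates lie on opposite sides of $r_i$ with margin $\gamma$. Let $\mu_i$ be the distribution on the $i$-th pair whose mean has $j$-th coordinate $r_i$. Both of its weights are at least $\gamma$. Let $\nu_i$ be the point mass at this mean. By convexity, $\mathcal F$ realizes these means within $1/d$.

In (a), class $j$ contributes at least $\gamma/2$ to $\int\varphi\,d\mu_i-\int\varphi\,d\nu_i$, and the other classes contribute nonnegative amounts by Jensen's inequality. In (b), strict convexity and compactness bound this difference below by a positive number independent of $i$ and $d$. In both cases, $A_\varepsilon=\infty$ for some $\varepsilon>0$. ∎

For example, under the binary assumption $\eta\ge\mathrm{id}$, the $L_1$ error is certifiable and the squared error is not.

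## 7 Related Work

**Sufficient Assumptions.** Earlier guarantees assume Lipschitz continuity (Futami and Fujisawa, 2024), Hölder continuity (Lee et al., 2023; Sun et al., 2024) or bounded variation (Ciosek et al., 2025). Berta et al. (2026) learn a witness and obtain lower bounds on the error. We know of no earlier condition that is both necessary and sufficient for upper bounds.

**Impossibility Results.** Lee et al. (2023) rule out continuous calibration functions. Gopalan et al. (2024) use a birthday argument to prove exponential lower bounds in the number of classes. Lemma 5 abstracts such arguments, and Theorems 1 and 3 show that they account for every failure. Gupta et al. (2020) and Rossellini et al. (2025) show that *achieving* calibration without assumptions forces discrete outputs. Theorem 2 concerns measurement and allows randomization.

**Perturbation.** The statistic in Theorem 2(a) is essentially the SmoothECE of Błasiok and Nakkiran (2024), who obtained the rate $n^{-1/2}$ for a Gaussian kernel. Ciosek et al. (2026) use analyticity to obtain this rate, up to logarithms, for hyperbolic secant noise. Our contribution is the exact condition on a general kernel. The disjoint sets in its proof follow the idea of Rosenthal (1970).

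**Partial Concept Classes.** The crossing dimension is a two-sided margin version of the VC dimension of a partial concept class (Long, 2001; Alon et al., 2021). With one forbidden pair per coordinate, Lemma 1 is the disambiguation bound of Alon et al. (2021). Counting shattered boxes over a larger alphabet appears in Alon et al. (1997). Aiyer et al. (2026) use disambiguation to find the exact scale of uniform convergence. Certification is a different problem, since it is possible for classes that are not learnable. The plausibility test in Theorem 3 follows Yatracos (1985).

**Cumulative Statistics.** Arrieta-Ibarra et al. (2022) test calibration with Kolmogorov–Smirnov and Kuiper statistics. The next section shows that close relatives of these statistics certify CE when there are few crossings.

## 8 Examples

**An Efficient Special Case.** Let $\kappa_m$ be the maximum of $\frac1n\sum_iw(S_i)(Y_i-S_i)$ over $\pm1$-valued step functions $w$ with at most $m\ge1$ pieces. After sorting the scores, dynamic programming computes it in time $O(nm)$.

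**Proposition 1 (Few Alternations).** *Let $\gamma\ge0$. Suppose that, for every $\eta\in\mathcal F$, any increasing sequence of scores along which $\xi$ alternates between values above $\gamma$ and below $-\gamma$ has length at most $m$. Then $\kappa_m+2\gamma+\sqrt{\ln10/n}$ is a certificate with gap at most $2\gamma+C\sqrt{m/n}$.*

*Proof.* Some step function with at most $m$ pieces has the sign of $\xi_i$ whenever $|\xi_i|>\gamma$. It satisfies (2) with right-hand side $2\gamma$, so validity follows as in Theorem 1(a). These step functions have VC dimension $m$. The standard uniform deviation bound therefore gives $\kappa_m\le\mathrm{CE}+C\sqrt{m/n}$ with probability at least $0.9$. ∎

**Rates.** The first row below follows from Theorem 1, and the others from Proposition 1. The parameters $V\ge1$ and $p\ge1$ are fixed.

| Assumption on $\eta$ | $D_\varepsilon$ | $\mathrm{gap}_n$ |
|---|---|---|
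| none, or continuous | $\infty$ for $\varepsilon<1/2$ | tends to exactly $1/2$ |
| monotone, or total variation at most $V$ | $\Theta(1/\varepsilon)$ | $O(n^{-1/3})$ |
| $p$-variation at most 2 | $\Theta(\varepsilon^{-p})$ | $O(n^{-1/(p+2)})$ |
| $\xi$ changes sign at most $m$ times | at most $m+1$ | $O(\sqrt{(m+1)/n})$ |

In the middle rows, each alternation forces an increment of $\xi$ larger than $2\gamma$, which bounds the number of alternations. Evenly spaced scores in $[1/4,3/4]$ give crossed sets of the stated size and show that $\Lambda_\varepsilon$ has the same order. These classes are convex, so by Theorem 1(c) their rates are optimal up to one logarithm. In the last row, $\eta$ may be discontinuous everywhere and cannot be learned.

**Sample Sizes.** Ciosek et al. (2025) report needing about $10^7$ samples for a gap near $0.02$. Their kernel with bandwidth $h=2^{-6}$ has density at most $1/(h\arctan\sinh(1/h))<41$. At our confidence level, Theorem 2 gives a gap of $12/\sqrt n$ for this kernel, which equals $0.02$ at $n=3.6\times10^5$.

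## 9 Practical Advice

> If the classifier can be modified, add any noise with bounded density and use Theorem 2(a). Otherwise, state how often the calibration function may cross the diagonal by more than a tolerance $\gamma$, and use Proposition 1. Before relying on any other assumption, bound its crossing dimension. If $D_\varepsilon$ is infinite, no sample size guarantees a gap below $\varepsilon$.

## 10 Conclusions

We have given necessary and sufficient conditions for both routes to a calibration certificate. For an assumption, what matters is how freely the calibration function can cross the diagonal. For a perturbation, what matters is whether one finite measure nearly dominates its outputs. The same combinatorial lemma also characterizes the assumptions that work for other errors and more classes.

## 11 Limitations

The general certificates in Theorems 1 and 3 need not be computationally efficient. For convex assumptions in the binary $L_1$ setting, our bounds on the rate differ by logarithms and a term of order $n^{-1/2}$. In general, the limiting gap is exact, but the sample complexity is determined only up to a polynomial. We do not treat assumptions that also restrict $P$, and Theorem 2 covers only binary labels. We report no experiments.

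## A Proof of the Container Lemma

For nonempty $H\subseteq G$, let $\beta_i(H)$ count the boxes of $H$ whose coordinates lie in $\{i,\dots,n\}$, including the empty box. Set $\beta_i(\emptyset)=0$, and write $\ell=\ln(nb+1)$. Each coordinate has at most $b^r$ forbidden sets, so
$$\beta_1(G)\le(1+nb^r)^m\le e^{rm\ell}.$$

**Heavy Symbols.** Fix $H$ and $i$, and let $H_q=\{h\in H:h_i=q\}$. Call $q$ *heavy* if $\beta_{i+1}(H_q)>(1-1/r)\beta_i(H)$. We claim that every set $E$ forbidden at $i$ contains a symbol that is not heavy.

Let $x$ count the boxes on $\{i+1,\dots,n\}$ shared by all the sets $H_q$ with $q\in E$. Each of them extends to a box of $H$ by adding $E$ at coordinate $i$. Hence $\beta_i(H)\ge\beta_{i+1}(H)+x$. Every other box counted by $\beta_{i+1}(H)$ belongs to at most $|E|-1$ of these sets. Since $|E|\ge2$,
$$\sum_{q\in E}\beta_{i+1}(H_q)\le(|E|-1)\beta_{i+1}(H)+x\le(|E|-1)\beta_i(H).$$
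The claim follows because $|E|\le r$.

**Building a Container.** Given $g\in G$, start with $H=G$ and process $i=1,\dots,n$ in order.

- If $g_i$ is heavy, let $R_i$ be the set of heavy symbols and leave $H$ unchanged.
- Otherwise, let $R_i=\{g_i\}$, replace $H$ by $H_{g_i}$, and record the pair $(i,g_i)$.

By the claim, the result is a container, and it contains $g$.

**Counting.** The quantity $\beta_i(H)$ never increases during this process. It stays at least 1 because $g\in H$, and it shrinks by a factor of at least $r/(r-1)$ at every recorded step. So there are at most $r\ln\beta_1(G)\le r^2m\ell$ records. The records determine the container, and there are at most $(nb+1)^{r^2m\ell}=\exp(r^2m\ell^2)$ possible lists of them. ∎

## B Rates Under Convex Assumptions

### B.1 Upper Bound

Put $\varepsilon=\varepsilon_n+n^{-1/2}$, so that $\Lambda_\varepsilon\le n\varepsilon^2$ and $n\varepsilon^2\ge1$.

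**Grouping by Variance.** For each $\omega\in\{\frac14,\frac18,\dots\}$ larger than $\varepsilon/2$, form the block of indices with $\omega/2<S_i(1-S_i)\le\omega$. The remaining indices form a last block, to which we assign $\omega=\varepsilon/2$. There are $J\le C\log n$ blocks. Their sizes are $n_j$, and their parameters $\omega_j\le1$ satisfy $\sum_j1/\omega_j\le6/\varepsilon$.

Crossed subsets of block $j$ have size at most $2\Lambda_\varepsilon/\omega_j$. In the last block they are empty, by (1). Apply Lemma 3 to each block to obtain a set $W_j$, and use (3) with $W=\prod_jW_j$. This is a certificate by the argument of Section 4. Moreover,
$$h_j:=\ln(20J|W_j|)\le Cn\varepsilon^2\log^2n\,/\,\omega_j.$$

**Bounding the Gap.** Let $\sigma_i$ be the sign of $\xi_i$, with $\sigma_i=1$ when $\xi_i=0$. Write a witness as $w_i=\sigma_i(1-a_i)$ with $a_i\in[0,2]$. Then
$$w_i(Y_i-S_i)=\sigma_i(Y_i-S_i)+X_i,\qquad X_i=-a_i|\xi_i|-a_i\sigma_i(Y_i-\eta_i).$$
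The terms $\sigma_i(Y_i-S_i)$ are independent, bounded, and have mean CE. Their average is at most $\mathrm{CE}+C/\sqrt n$ with probability at least $0.95$.

Now condition on the scores. In block $j$ we have $\eta_i(1-\eta_i)\le\omega_j+|\xi_i|$. Since $e^x\le1+x+x^2$ for $|x|\le1$, every $\lambda\in(0,1/2]$ satisfies
$$\ln\mathbb E\,e^{\lambda X_i}\le-\lambda a_i|\xi_i|+\lambda^2a_i^2(\omega_j+|\xi_i|)\le4\lambda^2\omega_j.$$
In each nonempty block, take $\lambda=\min\{1/2,\sqrt{h_j/(4\omega_jn_j)}\}$ and apply Chernoff's bound with a union bound over $W_j$. With probability at least $0.95$, every $w\in W$ satisfies
$$\sum_iX_i\le\sum_j\Big(4\sqrt{\omega_jn_jh_j}+4h_j\Big)\le Cn\varepsilon\big(\sqrt J\log n+\log^2n\big).$$
The gap is therefore at most $C\varepsilon\log^2n$. ∎

### B.2 Lower Bound

We use the following fact (Lepski et al., 1999; Cai and Low, 2011). There is an absolute constant $\beta\in(0,1)$ such that, for every integer $L\ge1$, two distributions on $[-1,1]$ have the same first $L$ moments while their values of $\mathbb E|Z|$ differ by at least $\beta/L$. By Carathéodory's theorem, we may take them to be finitely supported. Set $L=\lceil\log_2(8(n+1)^2)\rceil$ and $\zeta=\beta^2/160$.

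**A Cube of Calibration Functions.** Let $0<\varepsilon<\varepsilon_n$, so that $\Lambda_\varepsilon>n\varepsilon^2$. Write $\omega_i=s_i(1-s_i)$, and take a minimal $\varepsilon$-crossed set with $\Lambda:=\sum_i\omega_i\ge n\varepsilon^2$. By (1), $\varepsilon<1/2$, and the size $d$ of this set is at most $2n\varepsilon+1\le n+1$.

Let $a=\varepsilon/2$. The convex set of vectors $(\xi(s_i))_{i\le d}$ contains $[-a,a]^d$. Indeed, by (1), in every direction $x\ne0$ it has a point whose inner product with $x$ exceeds $a\|x\|_1$. So no hyperplane separates it from a point of the cube.

**Case 1: some $\omega_i\ge\zeta\Lambda/L^2$.** Let $P$ be the point mass at $s_i$. Compare $\xi(s_i)=0$ with $\xi(s_i)=t$, where $t=\sqrt\zeta\,\varepsilon/(4L)\le a$. The $\chi^2$ divergence for one label is $t^2/\omega_i\le1/(16n)$. The sample distributions are therefore within $\frac12\sqrt{e^{1/16}-1}<\frac12$ in total variation. Lemma 2 gives $\mathrm{gap}_n\ge t$.

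**Case 2: all $\omega_i<\zeta\Lambda/L^2$.** Give $s_i$ probability $\pi_i=\omega_i/\Lambda$. Under each prior, set $\xi(s_i)=aZ_i$, with the $Z_i$ drawn independently from one of the two moment-matched distributions.

Then $\mathrm{CE}=a\sum_i\pi_i|Z_i|$ has variance at most $a^2\zeta/L^2$. By Chebyshev's inequality, it is within $a\beta/(4L)$ of its mean with probability at least $0.9$. The two means differ by at least $a\beta/L$.

To compare the sample distributions, condition on the scores, and let $N_i$ count the observations at $s_i$. Labels at different scores are independent. Relative to calibrated labels, those at $s_i$ have likelihood ratio
$$\mathbb E_Z\prod_{l:S_l=s_i}\Big(1+aZ\,\frac{Y_l-s_i}{\omega_i}\Big).$$
Expand the product. Under calibrated labels its monomials are orthogonal, and each factor $(Y_l-s_i)/\omega_i$ has second moment $1/\omega_i$. Terms of degree at most $L$ agree under the two priors, and higher moments of $Z$ differ by at most 2. The total variation distance at $s_i$ is thus at most
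$$\Big(\sum_{j>L}\binom{N_i}{j}(a^2/\omega_i)^j\Big)^{1/2}.$$
We have $\mathbb E\binom{N_i}j\le(n\pi_i)^j/j!$ and $n\pi_ia^2/\omega_i\le1$. By Jensen's inequality, the expectation of the last display is at most $\sqrt{2/(L+1)!}\le1/(2(n+1))$. Summing over the $d\le n+1$ scores gives total variation at most $1/2$. Lemma 2 gives $\mathrm{gap}_n\ge a\beta/(2L)$.

In both cases $\mathrm{gap}_n\ge c\varepsilon/\log n$. Letting $\varepsilon\uparrow\varepsilon_n$ completes the proof of Theorem 1(c). ∎

## C Why Not a Fixed Class of Witnesses?

Binned, kernel, smooth and cumulative calibration errors all have the form $\sup_{w\in\mathcal W}\mathbb E[w(S)(Y-S)]$. In each case $\mathcal W$ is a uniform Glivenko–Cantelli class, meaning that its empirical means converge uniformly over $\mathcal W$ and over $P$. No metric of this kind can replace (3).

**Proposition 2.** *There is an assumption with $D_\varepsilon\le1$ for all $\varepsilon$ that has the following property. For every uniform Glivenko–Cantelli class $\mathcal W$ of functions into $[-1,1]$ and every $\delta>0$, some $P$ and $\eta\in\mathcal F$ have $\mathrm{CE}=1/4$ but $\sup_{w\in\mathcal W}\mathbb E[w(S)(Y-S)]<\delta$.*

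*Proof.* Alon et al. (2021, Theorem 11) construct classes $H_N$ of partially defined sign functions on $N$ points, with VC dimension 1, such that any set of total functions containing an extension of each member has size at least $N^{(\log N)^{1-o(1)}}$. Place their domains on disjoint subsets of $[1/4,3/4]$. For each $h$ in one of these classes, set $\xi=h/4$ where $h$ is defined and $\xi=0$ elsewhere. Together with $\mathrm{id}$, this gives an assumption with $D_\varepsilon\le1$.

Suppose the conclusion fails for some $\mathcal W$ and $\delta$. Every $P$ supported where $h$ is defined gives $\mathrm{CE}=1/4$, so $\sup_w\mathbb E_P[wh]\ge4\delta$. By the minimax theorem, some $w$ in the convex hull of $\mathcal W$ satisfies $wh\ge3\delta$ wherever $h$ is defined.

The convex hull is also a uniform Glivenko–Cantelli class, so its fat-shattering dimension is finite at every scale (Alon et al., 1997). Such a class has sup-norm $\delta$-covers of size $N^{O(1)}$ on any $N$ points (Aiyer et al., 2026, Theorem 2). The signs of the functions in this cover extend every member of $H_N$, which is a contradiction for large $N$. ∎
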